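# A short proof of weak convergence for inertial primal-dual dynamics and algorithms for smooth bilinearly coupled saddle point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Ding, Fliege and Vuong that the iterates of their inertial primal-dual algorithm converge weakly to a saddle point. The setting is a bilinearly coupled convex-concave problem in Hilbert spaces, with Lipschitz continuous gradients and at least one saddle point. The proof rests on one inequality that holds at every reference point. At a saddle point it gives boundedness, at an arbitrary point it shows that weak cluster points are saddle points, and at two cluster points it shows that they coincide. No summability estimate and no convergence of gradients is needed. The strict parameter inequalities of the original theorem may be replaced by non-strict ones, which admits Nesterov's rule, and the inertial parameters need only tend to infinity. The same argument proves weak convergence of global trajectories of the underlying dynamical system for $\alpha\ge3$ and $\frac1{\alpha-1}\le\theta\le\frac12$, with gradients that are merely continuous.

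**Key Words:** Saddle point problem; Inertial primal-dual algorithm; Vanishing damping; Primal-dual gap; Weak convergence

**Mathematics Subject Classification:** 37N40; 49J35; 65K10; 90C25

## 1 Introduction

Throughout, $\mathcal X$ and $\mathcal Y$ are real Hilbert spaces, $A:\mathcal X\to\mathcal Y$ is a bounded linear operator with adjoint $A^*$, and $f:\mathcal X\to\mathbb R$, $g:\mathcal Y\to\mathbb R$ are convex and continuously differentiable. We study the problem

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}L(x,y):=f(x)+\langle Ax,y\rangle-g(y).\tag{1.1}$$

Its saddle points are the pairs $(x^*,y^*)$ with $L(x^*,y)\le L(x^*,y^*)\le L(x,y^*)$ for all $(x,y)$, or equivalently

$$\nabla f(x^*)+A^*y^*=0,\qquad \nabla g(y^*)-Ax^*=0.\tag{1.2}$$

The set $\mathbb S$ of saddle points is assumed to be nonempty.

To any *reference point* $w=(\xi,\zeta)\in\mathcal X\times\mathcal Y$ we attach the primal-dual gap $G_w$ and its two halves:

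$$\phi_w(x):=L(x,\zeta)-L(\xi,\zeta),\qquad \psi_w(y):=L(\xi,\zeta)-L(\xi,y),\qquad G_w(x,y):=\phi_w(x)+\psi_w(y).\tag{1.3}$$

These functions are convex, with $\phi_w(\xi)=\psi_w(\zeta)=0$, $\nabla\phi_w=\nabla f+A^*\zeta$ and $\nabla\psi_w=\nabla g-A\xi$. If $w\in\mathbb S$, they are nonnegative.

### 1.1 Convergence of fast primal-dual dynamics and algorithms

Su et al. [15] related Nesterov's accelerated method [14] to a second-order equation with damping $\alpha/t$. For $\alpha>3$, weak convergence was proved by Chambolle and Dossal [7] for the iterates and by Attouch et al. [1] for the trajectories. Boţ and Nguyen [6] and Boţ et al. [4] obtained analogous results for linearly constrained minimization. For problem (1.1), Ding, Fliege and Vuong [10] studied the system

$$\begin{cases}\ddot x+\frac\alpha t\dot x+\nabla f(x)+A^*(y+\theta t\dot y)=0,\\[2pt] \ddot y+\frac\alpha t\dot y+\nabla g(y)-A(x+\theta t\dot x)=0,\end{cases}\qquad t\ge t_0>0,\tag{1.4}$$

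and a discretization of it, recalled as Algorithm 1 in Section 3. Their main result [10, Theorem 3.2] is that the iterates converge weakly to a saddle point when $\nabla f$ and $\nabla g$ are $l_f$- and $l_g$-Lipschitz continuous and the parameters satisfy

$$0<\max\{m,\sigma l_f,\rho l_g\}<\gamma<1,\qquad \inf_{k\ge1}\frac{t_k}k>0.\tag{1.5}$$

Their proof extracts nine summability estimates from an energy inequality and derives four more for the coupling terms. It then shows that the distances to saddle points converge and that the residual of (1.2) tends to zero. Maximal monotonicity and Opial's lemma finish the argument.

Since then, Jang and Ryu [13] and Boţ, Fadili and Nguyen [5] have proved convergence of the iterates of Nesterov's method in the critical case. Their approach is to subtract the energies of two cluster points and to view the iterates as averages of an auxiliary sequence. It was carried over to primal-dual methods by Condat et al. [9] and He et al. [12].

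The work closest to ours is that of He and Fang [11]. In finite dimensions, and including the critical case, they prove convergence for (1.4) and for a symmetric discretization, which differs from Algorithm 1 when $\gamma<1$. To identify the cluster points of a trajectory, they also show that the residual tends to zero. They treat the gradients by compactness and the coupling terms by integrating a second differential equation [11, Lemma 3.2].

Our proof removes the analysis of the residual. Once the iterates are known to be bounded, the energy inequality itself shows that the upper limit of $G_w$ along them is nonpositive for *every* $w$. By lower semicontinuity, all weak cluster points are then saddle points. We obtain the following results.

**(a) The continuous case.** For $\alpha\ge3$ and $\frac1{\alpha-1}\le\theta\le\frac12$, every global solution of (1.4) converges weakly to a saddle point (Theorem 2.1). This contains [10, Theorem 2.4], which assumes strict inequalities and Lipschitz continuous gradients. It also extends the convergence statement of [11, Theorem 3.3] to Hilbert spaces.

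**(b) The discrete case.** For Lipschitz continuous gradients, we prove [10, Theorem 3.2] with (1.5) weakened to $0<\max\{m,\sigma l_f,\rho l_g\}\le\gamma\le1$ and $t_k\to+\infty$ (Theorem 3.1). A second simplification enters here: we give $\phi_w$ and $\psi_w$ different weights, matched to the asymmetry of Algorithm 1. The coupling terms then cancel exactly, and the correction term and cocoercivity estimates used for the energy in [10] become unnecessary.

Several ingredients are borrowed. The quadratic part of our energies is a regrouping of terms used in [4, 6, 10], and the function value estimate is the usual one for accelerated methods [3]. Gap bounds at arbitrary reference points are classical for ergodic averages [8], and a varying reference multiplier is used in [4, 6] to estimate feasibility. The proof that the cluster point is unique is that of [5, 13], as adapted to (1.1) in [11].

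We use only three textbook facts without proof (see [2]):

- A continuous convex function is weakly lower semicontinuous.
- A bounded sequence in a Hilbert space has a weakly convergent subsequence.
- If $\nabla\phi$ is $l$-Lipschitz continuous, then $\phi(x)\le\phi(z)+\langle\nabla\phi(z),x-z\rangle+\frac l2\|x-z\|^2$ (the descent lemma).

### 1.2 Overview

Section 2 treats the dynamical system, where the idea is easiest to see. Section 3 treats the algorithm and uses only Lemma 2.2 from Section 2. The basic inequality is derived in Subsection 3.1 and the main theorem is proved in Subsection 3.2. Section 4 concludes.

## 2 The primal-dual dynamical system

In this section $\alpha\ge3$, $\frac1{\alpha-1}\le\theta\le\frac12$, and $h=(x,y)$ is a twice continuously differentiable solution of (1.4) on $[t_0,+\infty)$.

### 2.1 The primal-dual gap at an arbitrary reference point

Put

$$\gamma:=\frac1{\theta(\alpha-1)}\in(0,1],\qquad \kappa:=\frac1\theta-2\ge0,\qquad \tau:=\frac t{\alpha-1},\qquad U:=h+\tau\dot h.$$

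Since $\frac d{dt}(t^{\alpha-1}h)=(\alpha-1)t^{\alpha-2}U$, we have

$$h(t)=\Big(\frac{t_0}t\Big)^{\alpha-1}h(t_0)+\frac{\alpha-1}{t^{\alpha-1}}\int_{t_0}^ts^{\alpha-2}U(s)\,ds.\tag{2.1}$$

This is an average with nonnegative weights of total mass one. For $w\in\mathcal X\times\mathcal Y$, define

$$N_w(t):=\frac\gamma2\|U-w\|^2+\frac{1-\gamma}2\|U-h\|^2,\qquad \mathcal E_w(t):=\tau^2G_w(h)+N_w(t).$$

**Lemma 2.1.** *For every $w\in\mathcal X\times\mathcal Y$ and $t\ge t_0$,*

$$t\,\dot{\mathcal E}_w\le-\kappa\,(\mathcal E_w-N_w).\tag{2.2}$$

*Proof.* Let $S(x,y):=(A^*y,-Ax)$ and

$$p:=\gamma(h-w)+\tau\dot h=\gamma(U-w)+(1-\gamma)(U-h).$$

As $\dot U=\tau(\ddot h+\frac\alpha t\dot h)$ and $\tau=\gamma\theta t$, system (1.4) reads $\dot U+\tau\nabla G_w(h)=-\frac\tau\gamma Sp$. Using $\langle Sp,p\rangle=0$, then convexity and $G_w(w)=0$, we get

$$\dot N_w=\langle\dot U,p\rangle-(1-\gamma)\tau\|\dot h\|^2\le-\tau\langle\nabla G_w(h),p\rangle\le-\gamma\tau G_w(h)-\tau^2\frac d{dt}G_w(h).$$

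Hence $\dot{\mathcal E}_w\le\big(\frac2{\alpha-1}-\gamma\big)\tau G_w(h)=-\frac\kappa t\tau^2G_w(h)$, which is (2.2). □

**Proposition 2.1.** *The trajectory $h$ is bounded, and $\mathcal E_w(t)$ has a finite limit for every $w\in\mathbb S$. For every $w\in\mathcal X\times\mathcal Y$ there is a constant $C_w$ such that $G_w(h(t))\le C_w/t^2$ for all $t\ge t_0$.*

*Proof.* If $w\in\mathbb S$, then $\mathcal E_w\ge N_w\ge0$. By (2.2), $\mathcal E_w$ is nonincreasing, so it converges. Thus $U$ is bounded, and so is $h$ by (2.1).

Now let $w$ be arbitrary. Since $U$ and $h$ are bounded, $M:=\max\{\mathcal E_w(t_0),\sup_tN_w(t)\}$ is finite. By (2.2), the function $t^\kappa(\mathcal E_w-M)$ is nonincreasing, and it is nonpositive at $t_0$. Therefore $\tau^2G_w(h)\le\mathcal E_w\le M$. □

### 2.2 Weak convergence of the trajectory

The next lemma concerns problem (1.1) alone. Part (ii) is a form of [11, Proposition 2.1].

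**Lemma 2.2.** *(i) If $h_n\rightharpoonup\bar h$ and $\limsup_nG_w(h_n)\le0$ for every $w\in\mathcal X\times\mathcal Y$, then $\bar h\in\mathbb S$.*

*(ii) If $w,w'\in\mathbb S$, then $\phi_w=\phi_{w'}$ and $\psi_w=\psi_{w'}$.*

*Proof.* (i) Write $\bar h=(\bar x,\bar y)$. Weak lower semicontinuity gives $G_w(\bar h)\le0$, that is, $L(\bar x,\zeta)\le L(\xi,\bar y)$ for all $(\xi,\zeta)$. The choices $\xi=\bar x$ and $\zeta=\bar y$ give the two saddle point inequalities.

(ii) Write $w=(\xi,\zeta)$ and $w'=(\xi',\zeta')$. Then

$$L(\xi,\zeta)\le L(\xi',\zeta)\le L(\xi',\zeta')\le L(\xi,\zeta')\le L(\xi,\zeta),$$

so these values are equal. Hence the nonnegative functions $\phi_w$ and $\phi_{w'}$ both vanish at $\xi$, and so do their gradients. Their difference is affine, so it is zero. The same reasoning applies to $\psi_w$ and $\psi_{w'}$ at $\zeta$. □

**Theorem 2.1.** *Let $f$ and $g$ be convex and continuously differentiable, $\mathbb S\ne\emptyset$, $\alpha\ge3$ and $\frac1{\alpha-1}\le\theta\le\frac12$. Then every twice continuously differentiable solution of (1.4) on $[t_0,+\infty)$ converges weakly to a point of $\mathbb S$ as $t\to+\infty$.*

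*Proof.* By Proposition 2.1 and Lemma 2.2(i), $h$ is bounded and its weak sequential cluster points lie in $\mathbb S$. Let $w,w'$ be two of them. By Lemma 2.2(ii),

$$\mathcal E_w(t)-\mathcal E_{w'}(t)=\gamma\langle U(t),w'-w\rangle+\frac\gamma2\big(\|w\|^2-\|w'\|^2\big),$$

so $\langle U(t),w'-w\rangle$ converges. In (2.1) the weight of any bounded time interval tends to zero, so $\langle h(t),w'-w\rangle$ converges too. Its limit equals both $\langle w,w'-w\rangle$ and $\langle w',w'-w\rangle$, whence $w=w'$. The bounded trajectory thus has exactly one weak sequential cluster point and converges weakly to it. □

## 3 The inertial primal-dual algorithm

From now on, $\nabla f$ and $\nabla g$ are $l_f$- and $l_g$-Lipschitz continuous. The method of [10] is the following.

**Algorithm 1.** Take $\gamma,\sigma,\rho,m>0$ and a nondecreasing sequence $\{t_k\}_{k\ge1}$ with

$$\max\{m,\sigma l_f,\rho l_g\}\le\gamma\le1,\qquad t_1=1,\qquad t_{k+1}^2-mt_{k+1}\le t_k^2.\tag{3.1}$$

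Starting from $x_0=x_1$ and $y_0=y_1$, compute for $k\ge1$

$$\begin{aligned}
z_k&:=x_k+\tfrac{t_k-1}{t_{k+1}}(x_k-x_{k-1}),\qquad \lambda_k:=y_k+\tfrac{t_k-1}{t_{k+1}}(y_k-y_{k-1}),\\
v_k^\gamma&:=\gamma y_k+(t_k-1)(y_k-y_{k-1}),\qquad s_{k+1}:=\tfrac\rho\gamma t_{k+1}(t_{k+1}+\gamma-1),\\
\eta_k&:=\tfrac1{t_{k+1}+\gamma-1}\big((t_{k+1}-1)Ax_k+\gamma\nabla g(\lambda_k)\big),\\
x_{k+1}&:=\arg\min_{x\in\mathcal X}\Big\{\tfrac1{2\sigma}\|x-z_k\|^2+\tfrac{s_{k+1}}{2\gamma}\|Ax-\eta_k\|^2+\langle\nabla f(z_k),x\rangle+\tfrac1\gamma\langle v_k^\gamma,Ax\rangle\Big\},\\
u_{k+1}^\gamma&:=\gamma x_{k+1}+(t_{k+1}-1)(x_{k+1}-x_k),\\
y_{k+1}&:=\lambda_k-\rho\nabla g(\lambda_k)+\tfrac\rho\gamma Au_{k+1}^\gamma.
\end{aligned}$$

Throughout this section, **$t$ abbreviates $t_{k+1}$**. Condition (3.1) gives $t-t_k\le t/(t+t_k)\le1$, so $t_k\le k$ and $\sum_k1/t_k=+\infty$. It also gives

$$t(t-\gamma)\le t_k^2,\qquad t(t-1)\le t_k(t_k-1+\gamma),\tag{3.2}$$

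where the second inequality follows from the first and $(1-\gamma)t\ge(1-\gamma)t_k$.

We use the extrapolated points

$$u_k:=x_k+(t_k-1)(x_k-x_{k-1}),\qquad v_k:=y_k+(t_k-1)(y_k-y_{k-1}),$$

and write $h_k:=(x_k,y_k)$ and $U_k:=(u_k,v_k)$. The analogue of (2.1) is

$$h_1=U_1,\qquad h_{k+1}=\Big(1-\frac1t\Big)h_k+\frac1tU_{k+1}.\tag{3.3}$$

We equip $\mathcal X\times\mathcal Y$ with the equivalent Hilbert norm $\|(x,y)\|_{\mathcal W}^2:=\frac1\sigma\|x\|^2+\frac1\rho\|y\|^2$ and set

$$N_k(w):=\frac\gamma2\|U_k-w\|_{\mathcal W}^2+\frac{1-\gamma}2\|U_k-h_k\|_{\mathcal W}^2.$$

### 3.1 Preliminary estimates

The first lemma holds for any sequence $\{x_k\}$ in a Hilbert space, with $z_k$ and $u_k$ formed from it as above. It therefore applies to both variables.

**Lemma 3.1.** *Let $\phi$ be convex with $l$-Lipschitz continuous gradient, where $\sigma l\le\gamma\le1$, and let $\phi(\xi)=0$. Fix $k\ge1$ and $r\in[t-1,t]$, and put*

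$$c:=\gamma t+(1-\gamma)r,\qquad p:=\gamma(x_k-\xi)+c(x_{k+1}-x_k),\qquad n_j:=\frac\gamma{2\sigma}\|u_j-\xi\|^2+\frac{1-\gamma}{2\sigma}\|u_j-x_j\|^2.$$

*Then*

$$tc\,\phi(x_{k+1})-t(c-\gamma)\phi(x_k)+n_{k+1}-n_k\le t\Big\langle\nabla\phi(z_k)+\frac{x_{k+1}-z_k}\sigma,\,p\Big\rangle.$$

*Proof.* Let $d:=x_{k+1}-x_k$, $b:=u_k-x_k$ and $e:=u_{k+1}-u_k$. Then $e=td-b=t(x_{k+1}-z_k)$, $\gamma\le c\le t$, and

$$p=\gamma(x_{k+1}-\xi)+(c-\gamma)d=\gamma(u_{k+1}-\xi)+(1-\gamma)rd.\tag{3.4}$$

By the descent lemma and convexity, every point $a$ satisfies

$$\phi(x_{k+1})-\phi(a)\le\langle\nabla\phi(z_k),x_{k+1}-a\rangle+\frac l{2t^2}\|e\|^2.$$

Add the cases $a=\xi$ and $a=x_k$ with weights $t\gamma$ and $t(c-\gamma)$. Since $lc/t\le\gamma/\sigma$, the first expression in (3.4) gives

$$tc\,\phi(x_{k+1})-t(c-\gamma)\phi(x_k)\le t\langle\nabla\phi(z_k),p\rangle+\frac\gamma{2\sigma}\|e\|^2.\tag{3.5}$$

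Expanding a square gives

$$\|u_{k+1}-\xi\|^2-\|u_k-\xi\|^2=2\langle e,u_{k+1}-\xi\rangle-\|e\|^2.\tag{3.6}$$

Finally, $u_{k+1}-x_{k+1}=(t-1)d$ and $0\le t-1\le r\le t$, so

$$\|u_{k+1}-x_{k+1}\|^2-\|u_k-x_k\|^2\le\|rd\|^2-\|b\|^2\le2\langle rd-b,rd\rangle\le2\langle e,rd\rangle.\tag{3.7}$$

Add (3.5), $\frac\gamma{2\sigma}$ times (3.6), and $\frac{1-\gamma}{2\sigma}$ times (3.7). The terms in $\|e\|^2$ cancel. By the second expression in (3.4), the right-hand side is $t\langle\nabla\phi(z_k),p\rangle+\frac1\sigma\langle e,p\rangle$, as claimed. □

**Proposition 3.1.** *Let $\{(x_k,y_k)\}$ be generated by Algorithm 1. For every $w=(\xi,\zeta)\in\mathcal X\times\mathcal Y$ and $k\ge1$,*

$$t(t-1+\gamma)\phi_w(x_{k+1})+t^2\psi_w(y_{k+1})+N_{k+1}(w)\le t(t-1)\phi_w(x_k)+t(t-\gamma)\psi_w(y_k)+N_k(w).\tag{3.8}$$

*Proof.* The optimality condition for $x_{k+1}$ is

$$\nabla f(z_k)+\frac{x_{k+1}-z_k}\sigma=-\frac1\gamma A^*\big(v_k^\gamma+s_{k+1}(Ax_{k+1}-\eta_k)\big).$$

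By the definitions in the algorithm, $v_k^\gamma=\gamma y_k+t(\lambda_k-y_k)$ and

$$s_{k+1}(Ax_{k+1}-\eta_k)=t\Big(\frac\rho\gamma Au_{k+1}^\gamma-\rho\nabla g(\lambda_k)\Big)=t(y_{k+1}-\lambda_k).$$

Hence the two updates can be written as

$$\nabla\phi_w(z_k)+\frac{x_{k+1}-z_k}\sigma=-\frac1\gamma A^*q_k,\qquad \nabla\psi_w(\lambda_k)+\frac{y_{k+1}-\lambda_k}\rho=\frac1\gamma Ap_k,\tag{3.9}$$

where

$$p_k:=\gamma(x_k-\xi)+(t-1+\gamma)(x_{k+1}-x_k),\qquad q_k:=\gamma(y_k-\zeta)+t(y_{k+1}-y_k).$$

Apply Lemma 3.1 to $(\{x_k\},\phi_w,\xi,\sigma)$ with $r=t-1$, so that $c=t-1+\gamma$ and $p=p_k$. Apply it also to $(\{y_k\},\psi_w,\zeta,\rho)$ with $r=t$, so that $c=t$ and $p=q_k$. By (3.9), the two right-hand sides are $-\frac t\gamma\langle A^*q_k,p_k\rangle$ and $\frac t\gamma\langle Ap_k,q_k\rangle$. Their sum is zero, which gives (3.8). □

We also need a standard fact about averages (compare [11, Lemma 2.5]).

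**Lemma 3.2.** *Let $\{a_k\}$ and $\{b_k\}$ be real sequences with $a_{k+1}\le(1-\omega_k)a_k+\omega_kb_k$, where $\omega_k\in(0,1]$ and $\sum_k\omega_k=+\infty$. If $b_k\to b\in\mathbb R$, then $\limsup_ka_k\le b$.*

*Proof.* Let $\beta>b$. For all large $k$, the positive parts satisfy $[a_{k+1}-\beta]_+\le(1-\omega_k)[a_k-\beta]_+$. Since $1-\omega_k\le\exp(-\omega_k)$, it follows that $[a_k-\beta]_+\to0$. □

### 3.2 Boundedness and weak convergence of the iterates

Condition (1.5) implies the hypotheses on the parameters in the next theorem, which therefore contains [10, Theorem 3.2].

**Theorem 3.1.** *Let $f$ and $g$ be convex with $l_f$- and $l_g$-Lipschitz continuous gradients, and let $\mathbb S\ne\emptyset$. Let $\{(x_k,y_k)\}$ be generated by Algorithm 1, with parameters satisfying (3.1) and $t_k\to+\infty$. Then $(x_k,y_k)$ converges weakly to a point of $\mathbb S$. Moreover, for every $(x^*,y^*)\in\mathbb S$,*

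$$L(x_k,y^*)-L(x^*,y_k)=O(1/t_k^2).\tag{3.10}$$

*Proof.* **Step 1: a saddle point as reference.** Let $w\in\mathbb S$, so that $\phi_w,\psi_w\ge0$. By (3.8) and (3.2), the nonnegative sequence

$$\mathcal E_k(w):=t_k(t_k-1+\gamma)\phi_w(x_k)+t_k^2\psi_w(y_k)+N_k(w)$$

is nonincreasing, hence convergent. As $t_k-1+\gamma\ge\gamma t_k$, we get $\gamma t_k^2G_w(h_k)\le\mathcal E_1(w)$, which proves (3.10). Also $N_k(w)\le\mathcal E_1(w)$, so $\{U_k\}$ is bounded. By (3.3), $h_k$ is a convex combination of $U_1,\dots,U_k$, so $\{h_k\}$ is bounded.

**Step 2: an arbitrary point as reference.** Let $w\in\mathcal X\times\mathcal Y$. Rearrange (3.8), drop $N_{k+1}(w)\ge0$, and use the convexity of $\phi_w$ with $t(x_{k+1}-x_k)=u_{k+1}-x_k$:

$$\begin{aligned}t^2G_w(h_{k+1})-t(t-\gamma)G_w(h_k)&\le N_k(w)+(1-\gamma)t\big(\phi_w(x_{k+1})-\phi_w(x_k)\big)\\&\le N_k(w)+(1-\gamma)\langle\nabla\phi_w(x_{k+1}),u_{k+1}-x_k\rangle.\end{aligned}$$

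By Step 1 and the Lipschitz continuity of $\nabla\phi_w$, the last expression is at most a constant $C_w$ independent of $k$. Thus

$$G_w(h_{k+1})\le\Big(1-\frac\gamma{t_{k+1}}\Big)G_w(h_k)+\frac\gamma{t_{k+1}}\cdot\frac{C_w}{\gamma t_{k+1}}.$$

Since $t_k\to+\infty$ and $\sum_k1/t_k=+\infty$, Lemma 3.2 gives $\limsup_kG_w(h_k)\le0$. By Lemma 2.2(i), every weak sequential cluster point of $\{h_k\}$ lies in $\mathbb S$.

**Step 3: two cluster points as references.** Let $w,w'$ be weak sequential cluster points of $\{h_k\}$. Both lie in $\mathbb S$, so Lemma 2.2(ii) gives

$$\mathcal E_k(w)-\mathcal E_k(w')=\gamma\langle U_k,w'-w\rangle_{\mathcal W}+\frac\gamma2\big(\|w\|_{\mathcal W}^2-\|w'\|_{\mathcal W}^2\big).$$

By Step 1, $\langle U_k,w'-w\rangle_{\mathcal W}$ converges. By (3.3) and Lemma 3.2, applied with both signs, $\langle h_k,w'-w\rangle_{\mathcal W}$ converges as well. Its limit equals both $\langle w,w'-w\rangle_{\mathcal W}$ and $\langle w',w'-w\rangle_{\mathcal W}$, so $w=w'$.

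The bounded sequence $\{h_k\}$ therefore has exactly one weak sequential cluster point. This point lies in $\mathbb S$, and $\{h_k\}$ converges weakly to it. □

**Remark 3.1.** The choice $m=\gamma=1$ admits Nesterov's rule $t_{k+1}=\frac12\big(1+\sqrt{1+4t_k^2}\big)$ with $\sigma l_f\le1$ and $\rho l_g\le1$. This rule is excluded by (1.5).

**Remark 3.2.** The proof also covers the scheme of He and Fang [11, (4.7)]. That scheme is (3.9) with $t$ in place of $t-1+\gamma$ in $p_k$. It assumes $m\le\gamma\le1$, $\sigma l_f\le1$, $\rho l_g\le1$, and $\{t_k\}$ as in Theorem 3.1.

For $r=t$, the middle inequality of (3.7) has slack exactly $\|e\|^2$, so Lemma 3.1 then holds for $\sigma l\le1$. Taking $r=t$ for both variables gives

$$t^2G_w(h_{k+1})+N_{k+1}(w)\le t(t-\gamma)G_w(h_k)+N_k(w).$$

Steps 1–3 apply with $\mathcal E_k(w):=t_k^2G_w(h_k)+N_k(w)$, and the term involving $\phi_w$ in Step 2 is absent. Hence the iterates of that scheme converge weakly to a saddle point in Hilbert spaces too.

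The residual played no part in the proof, but its decay is easily recovered. The following corollary implies the $o(1/\sqrt k)$ estimates of [10, Theorem 3.1].

**Corollary 3.1.** *In the setting of Theorem 3.1, suppose that $\inf_kt_k/k>0$, and let $(x^*,y^*)\in\mathbb S$. Then*

$$\|\nabla f(x_k)-\nabla f(x^*)\|,\quad\|\nabla g(y_k)-\nabla g(y^*)\|,\quad\|A(x_k-x^*)\|,\quad\|A^*(y_k-y^*)\|$$

*are all $O(1/k)$, and so are $\|\nabla_xL(x_k,y_k)\|$ and $\|\nabla_yL(x_k,y_k)\|$.*

*Proof.* Take $w=(x^*,y^*)$, so that $\nabla\phi_w=\nabla f-\nabla f(x^*)$ and $\nabla\psi_w=\nabla g-\nabla g(y^*)$. The descent lemma gives

$$0\le\phi_w\big(x-\sigma\nabla\phi_w(x)\big)\le\phi_w(x)-\frac\sigma2\|\nabla\phi_w(x)\|^2,$$

and likewise for $\psi_w$. By (3.10), the first two quantities are $O(1/t_k)$.

Next, $(x_{k+1}-z_k,\,y_{k+1}-\lambda_k)=(U_{k+1}-U_k)/t=O(1/t)$. By Lipschitz continuity, both left-hand sides in (3.9) are $O(1/t)$. Hence $t(\|Ap_k\|+\|A^*q_k\|)\le C$ for some constant $C$. Now

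$$p_k=(t-1+\gamma)(x_{k+1}-x^*)-(t-1)(x_k-x^*),\qquad q_k=t(y_{k+1}-y^*)-(t-\gamma)(y_k-y^*).$$

The triangle inequality and (3.2) show that

$$R_k:=t_k(t_k-1+\gamma)\|A(x_k-x^*)\|+t_k^2\|A^*(y_k-y^*)\|$$

satisfies $R_{k+1}\le R_k+C$. So the other two quantities are $O(k/t_k^2)=O(1/k)$. The last assertion follows from (1.2). □

## 4 Conclusion and perspectives

Weak convergence for system (1.4) and for Algorithm 1 follows from one inequality in each case, namely (2.2) and (3.8). Keeping the reference point arbitrary replaces the separate analysis of gradients and coupling terms. Since no dissipation term is summed, the boundary values of the parameters need no special treatment.

Two questions are not addressed here. The first is whether the little-$o$ rates for the gap, proved in [11] for noncritical parameters in finite dimensions, persist in Hilbert spaces. The second concerns nonsmooth $f$ and $g$. Lemma 2.2(i) needs only convexity and lower semicontinuity, but Lemma 2.2(ii) uses differentiability, so uniqueness of the cluster point would require a further argument.
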